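\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\J}{\mathbb{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Lower Bound for Model Reduction of Active Linear Quantum Stochastic Systems by Symplectic Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that symplectic projection, by which tangential interpolation, quasi-balanced truncation and recent $\mathcal H_2$ methods preserve physical realizability, can be unable to remove a single mode from a system that needs only one. For every $n\ge2$ and $0<\eps\le1/10$ we construct a stable active system with $n$ modes, two input fields and one output field. A stable, physically realizable one-mode model approximates it with $\mathcal H_\infty$ error at most $3\eps$. Every symplectic projection with fewer than $n$ modes has error at least $1-3\eps$, while discarding all the modes has error at most $1+\eps$. A similar separation holds in $\mathcal H_2$. The system has a very narrow resonance; a quality factor polynomial in $n/\eps$ is enough to defeat all projections with at most $n/2$ modes. We also give a condition under which projection succeeds. Suppose that a stable system is within distance $d$ of a stable, observable, physically realizable model with diagonalizable dynamics, and let $\theta$ be the smallest symplectic eigenvalue of that model's observability Gramian. If $d/\theta$ is small, interpolation at the mirrored poles of the model is stable and has error $O(d/\theta)$, with constants independent of $n$. The counterexample has $d\le6\theta$. Finally, for an optomechanical benchmark with a reported error of $2.00$, we show that two-mode models can be arbitrarily accurate and that two-mode projections cannot.
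\end{abstract}

\section{Introduction}

Networks of optical cavities, parametric amplifiers and mechanical resonators driven by bosonic fields are commonly modeled as linear quantum stochastic systems. Such a model is specified by matrices $(A,B,C,D)$ that obey the physical realizability conditions \cite{JNP08}, which express the preservation of the commutation relations. Each mode of a coherent filter or controller has to be built, so one would like to replace a given system by one with fewer modes and nearly the same transfer function. The replacement must again be physically realizable.

The usual way to meet this constraint is to restrict the dynamics to a symplectic subspace. Nurdin \cite{Nurd14} showed that subsystem truncation after a symplectic change of coordinates preserves physical realizability, and obtained an a priori error bound for the quasi-balanceable systems, a class studied further in \cite{TNq}. Techakesari and Nurdin \cite{TN} went beyond this class by choosing the subspace to enforce left or right tangential interpolation. They bounded the error in terms of the chosen subspace and proposed optimizing over the interpolation points. Later work has concentrated on better choices of subspace. Wu, Xue, Zhang and Petersen \cite{WXZP} formulate $\mathcal H_2$ reduction with models of the same projected form, and Borz\`i and Zhang \cite{BZ} compute the subspace by a rational Krylov iteration. These works give upper bounds, optimality conditions and algorithms. They leave open whether the best subspace gives a model comparable to the best physically realizable one.

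The contribution of this paper is a negative answer that covers all subspaces and all reduced orders at once. Theorem \ref{thm:main} gives, for every $n\geq2$, an active $n$-mode system with two input fields and one output field that is arbitrarily close to a physically realizable one-mode system. Yet no projection with fewer than $n$ modes is appreciably better than the constant approximation $D$, in either the $\mathcal H_\infty$ or the $\mathcal H_2$ norm. Hence no rule for selecting interpolation points and tangent directions can give the method of \cite{TN} a worst-case guarantee relative to the optimal model on general systems, even if extra modes are allowed. The same is true of any other rule for selecting a symplectic subspace. The result is a worst-case one: the system has a narrow resonance and a large internal gain. It makes no claim about completely passive systems or systems with as many outputs as inputs.

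We then locate the transition between failure and success. Theorem \ref{thm:upper} shows that the left interpolation method of \cite{TN}, with suitable data, is stable and accurate when the system is close enough to a stable, observable, diagonalizable and physically realizable model. The distance must be small compared with the smallest symplectic eigenvalue $\theta$ of the model's observability Gramian. For the one-mode models of Theorem \ref{thm:main}, a distance $o(\theta)$ is sufficient and a distance $O(\theta)$ is not.

The lower bound rests on the behavior of the transfer function on the \emph{real} axis. When the Hamiltonian is positive definite, every projection inherits a bound there, and a rational function of low degree that obeys this bound cannot reproduce the resonance. The tools are classical: the coercivity estimate for Galerkin methods, and the Bernstein--Walsh argument for the growth of rational functions \cite{Walsh} combined with an estimate of Cartan type. In classical model reduction, Embree \cite{Emb} uses properties inherited by all Galerkin projections to study their unstable modes. Our upper bound uses mirrored poles as in \cite{GAB08,BZ}, the Sylvester equation description of interpolation \cite{GVV04}, and the Pick matrix of the interpolation data \cite{BGR}.

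Section \ref{sec:prelim} fixes the class of systems and projections. The lower bound is proved in Section \ref{sec:lower} and the upper bound in Section \ref{sec:upper}. Section \ref{sec:example} returns to the optomechanical example of \cite{TN}, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\imath=\sqrt{-1}$, and $^*$, $^\top$, $^\dagger$ for the conjugate, transpose and conjugate transpose. The standard basis vectors are $e_1,e_2,\ldots$. Let $\J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $\J_n=I_n\otimes\J$, so that $\J_n^{-1}=\J_n^\top=-\J_n$. The Euclidean and spectral norms are denoted by $\|\cdot\|$ and the Frobenius norm by $\|\cdot\|_F$. For a real rational matrix function $G$, let
\[
\|G\|_\infty=\sup_{\omega\in\R}\|G(\imath\omega)\|,\qquad
\|G\|_2^2=\frac1\pi\int_0^\infty\|G(\imath\omega)\|_F^2\,d\omega .
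\]
These are the $\mathcal H_\infty$ and $\mathcal H_2$ norms when $G$ is stable. We also use them for unstable $G$ and allow the value $+\infty$, so our lower bounds do not assume a stable reduced model.

\subsection{Linear quantum stochastic systems and symplectic projections}

A system with $n$ modes, $m$ input fields and $\ell\le m$ output fields has the quadrature form
\[
dx=Ax\,dt+B\,dw,\qquad dy=Cx\,dt+D\,dw,
\]
with real matrices and with $x$, $w$, $y$ of dimensions $2n$, $2m$, $2\ell$. Its transfer function is $\Xi(s)=D+C(sI-A)^{-1}B$. We call it \emph{stable} if $A$ is Hurwitz. It is \emph{physically realizable} if and only if \cite[Theorem 1]{Nurd14}
\begin{equation}\label{eq:pr}
A\J_n+\J_nA^\top+B\J_mB^\top=0,\qquad \J_nC^\top+B\J_mD^\top=0,\qquad D\J_mD^\top=\J_\ell .
\end{equation}
The \emph{Hamiltonian matrix} $R$ of the system is the symmetric part of $\J_n^\top A$.

A \emph{symplectic projection} with $r$ modes is a system
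\begin{equation}\label{eq:proj}
(A_r,B_r,C_r,D_r)=(W^\top AV,\;W^\top B,\;CV,\;D),\qquad V^\top\J_nV=\J_r,\quad W=\J_nV\J_r^\top,
\end{equation}
where $V\in\R^{2n\times2r}$. Here $W^\top V=I$, and the reduced system is physically realizable whenever the original one is \cite[Lemma 3.1]{BZ}. Its transfer function $\Xi_r$ depends only on the range of $V$. The class \eqref{eq:proj} contains the left and right interpolatory projections of \cite[Section 3.2]{TN} for all admissible points and directions. It also contains the truncations of \cite{Nurd14}, the models described in \cite[Theorem 1]{WXZP}, and the iterates of the algorithm in \cite{BZ}.

\section{A Lower Bound for All Symplectic Projections}\label{sec:lower}

\subsection{A bound inherited by every projection}

We first show that a definite Hamiltonian controls all projections on the real axis.

\begin{lemma}\label{lem:real}
Suppose that $R\ge\rho I$ with $\rho>0$. For every symplectic projection and every real $s$, the matrix $sI-A_r$ is invertible and
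\[
\big|e_j^\top(\Xi_r(s)-D)e_k\big|\le\rho^{-1}\|C^\top e_j\|\,\|Be_k\|\qquad\text{for all }j,k .
\]
\end{lemma}
\begin{proof}
Let $\xi$ and $u$ be real vectors with $(sI-A_r)\xi=B_ru$, and put $z=V\xi$. Since $W^\top=\J_rV^\top\J_n^\top$, we have $V^\top\J_n^\top(sI-A)z=V^\top\J_n^\top Bu$. Multiplying by $\xi^\top$ and using $z^\top\J_n^\top z=0$ gives $-z^\top Rz=z^\top\J_n^\top Bu$. Hence $\rho\|z\|\le\|Bu\|$. The choice $u=0$ proves invertibility. The choice $u=e_k$ proves the bound, because $(\Xi_r(s)-D)u=Cz$.
\end{proof}

The next lemma transfers a bound on the real axis to most of a frequency band.

\begin{lemma}\label{lem:growth}
Let $r\ge1$ and $\eta,\tau>0$. Let $f$ be a real rational function of degree at most $2r$ with $|f(s)|\le\eta$ for all real $s$. Then the set
\[
E=\{\omega\in[\tfrac12,\tfrac32]:|f(\imath\omega)|>\tau\}
\]
has measure at most $32(\eta/\tau)^{1/r}$.
\end{lemma}
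\begin{proof}
The poles of $f$ are finite, nonreal and occur in conjugate pairs. Let $p_1,\ldots,p_k$, with $k\le r$, be those in the upper half-plane, repeated according to multiplicity, and let $y_j=\Im p_j$. The function $f(s)\prod_j(s-p_j)/(s-p_j^*)$ is analytic and bounded in that half-plane, so its modulus is at most $\eta$ there. For $\omega\in[\frac12,\frac32]$,
\[
\frac{|\imath\omega-p_j^*|}{|\imath\omega-p_j|}\le\frac{\omega+y_j}{|\omega-y_j|}\le h_j(\omega):=1+\frac3{|\omega-y_j|}.
\]
Put $y_j=1$ for $k<j\le r$. Then $|f(\imath\omega)|\le\eta\prod_{j=1}^rh_j(\omega)$, and the arithmetic-geometric mean inequality gives
\[
(\tau/\eta)^{1/(2r)}\le\frac1r\sum_{j=1}^r h_j(\omega)^{1/2},\qquad\omega\in E .
\]
Let $\mu\le1$ be the measure of $E$. Among sets of measure $\mu$, the integral of $h_j^{1/2}$ is largest on the interval centered at $y_j$. It is therefore at most $\int_{-\mu/2}^{\mu/2}(4/|v|)^{1/2}dv=\sqrt{32\mu}$. Integrating over $E$ yields $\mu(\tau/\eta)^{1/(2r)}\le\sqrt{32\mu}$, which is the claim.
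\end{proof}

\subsection{Construction of the systems}

A second input field allows an arbitrary rank-one feedback to be added to a Hamiltonian system. By scaling the couplings, the response to one input quadrature can then be made to dominate $\Xi-D$.

\begin{lemma}\label{lem:template}
Let $R_0\in\R^{2n\times2n}$ be symmetric, let $b,c,k\in\R^{2n}$, and let $t>0$. The system with $m=2$, $\ell=1$ and
\begin{equation}\label{eq:template}
A=\J_nR_0+bk^\top,\quad
B=\begin{bmatrix}-t\J_nc&0&t^{-1}b&t\J_nk\end{bmatrix},\quad
C=\begin{bmatrix}0\\tc^\top\end{bmatrix},\quad D=\begin{bmatrix}I_2&0\end{bmatrix}
\end{equation}
is physically realizable. With $\Phi(s)=(sI-A)^{-1}$, its transfer function satisfies
\begin{equation}\label{eq:tf}
\Xi-D=\begin{bmatrix}0&0&0&0\\-t^2c^\top\Phi\J_nc&0&c^\top\Phi b&t^2c^\top\Phi\J_nk\end{bmatrix}.
\end{equation}
\end{lemma}
\begin{proof}
We have $A\J_n+\J_nA^\top=bk^\top\J_n+\J_nkb^\top=-B\J_2B^\top$ and $\J_nC^\top=[\,0\ \ t\J_nc\,]=-B\J_2D^\top$. The last condition in \eqref{eq:pr} and the formula \eqref{eq:tf} are immediate.
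\end{proof}

For $a>0$, define
\[
q_a(s)=s^2+2as+1,\qquad\varphi_a(s)=\frac{2as}{q_a(s)} .
\]
The function $\varphi_a$ is a resonance of unit height and half-width $a$ at frequency $1$. We will multiply a narrow resonance $\varphi_\gamma$ by $n-1$ wider ones. This hardly changes it on the imaginary axis, but makes it very small on the real axis. The following lemma realizes the product with a definite Hamiltonian and correspondingly small couplings.

\begin{lemma}\label{lem:realize}
Let $n\ge2$, $0<\gamma\le\delta\le1/(7n)$, and $\eta=(7n)^n\gamma\delta^{n-1}$. There are $R_0,b,c,k$ such that $A=\J_nR_0+bk^\top$ has characteristic polynomial $q_\gamma q_\delta^{n-1}$ and
\[
c^\top(sI-A)^{-1}b=\varphi_\gamma(s)\varphi_\delta(s)^{n-1},\qquad R\ge\tfrac12I,\qquad\|A\|\le\tfrac32,\qquad\|c\|\,\|b\|\le0.38\,\eta .
\]
\end{lemma}
\begin{proof}
\emph{The frequencies.} Put $\Lambda=1/(3n)$ and
\[
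P(x)=\tfrac12\big((x+\imath\Lambda)^n+(x-\imath\Lambda)^n\big)=x^n-\tbinom n2\Lambda^2x^{n-2}+\cdots .
\]
The zeros of $P$ are the distinct numbers $x_j=\Lambda\cot\vartheta_j$, where $\vartheta_j=(2j-1)\pi/(2n)$ and $1\le j\le n$. Let $L_j=|x_j+\imath\Lambda|=\Lambda/\sin\vartheta_j$. Differentiating $P$, and using $\sum_jx_j^2=n(n-1)\Lambda^2$, we obtain
\begin{equation}\label{eq:nodes}
|P'(x_j)|=nL_j^{n-1}\sin\vartheta_j=\tfrac13L_j^{n-2},\qquad\sum_jL_j^2=n^2\Lambda^2=\tfrac19 .
\end{equation}
Moreover $|x_j|\le\Lambda\cot(\pi/2n)\le2/(3\pi)$, so $\omega_j=\sqrt{1+x_j}$ lies between $0.88$ and $1.11$. Take $R_0={\rm diag}(\omega_1I_2,\ldots,\omega_nI_2)$. The characteristic polynomial of $\J_nR_0$ is
\[
\chi(s)=\prod_j(s^2+\omega_j^2)=(-1)^nP(-s^2-1),\qquad\text{and}\quad|\chi'(\imath\omega_j)|=\tfrac23\omega_jL_j^{n-2}.
\]

\emph{The residues.} Let $p(s)=2\gamma s(2\delta s)^{n-1}$ and $q=q_\gamma q_\delta^{n-1}$. For $0<a\le\delta$ we have $2a\omega_j\le\Lambda$, so $|q_a(\imath\omega_j)|=|-x_j+2\imath a\omega_j|\le L_j$. Since $2\omega_j\le7n\Lambda\le7nL_j$, we also have $|p(\imath\omega_j)|\le\eta L_j^n$. With $\beta_j=(3L_j^2/\omega_j)^{1/2}$, it follows that
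\begin{equation}\label{eq:res}
\left|\frac{2q(\imath\omega_j)}{\chi'(\imath\omega_j)}\right|\le\beta_j^2,\qquad
\left|\frac{2p(\imath\omega_j)}{\chi'(\imath\omega_j)}\right|\le\eta\beta_j^2,\qquad
\sum_j\beta_j^2\le\frac1{3\cdot0.88}<0.38 .
\end{equation}

\emph{The couplings.} Let $b=(\beta_1,0,\ldots,\beta_n,0)^\top$. For a real vector $v$, the function $v^\top(sI-\J_nR_0)^{-1}b$ has residue $\beta_j(v_{2j-1}+\imath v_{2j})/2$ at $\imath\omega_j$. Define the real vectors $c$ and $k$ by
\[
c_{2j-1}+\imath c_{2j}=\frac{2p(\imath\omega_j)}{\beta_j\chi'(\imath\omega_j)},\qquad
k_{2j-1}+\imath k_{2j}=-\frac{2q(\imath\omega_j)}{\beta_j\chi'(\imath\omega_j)} .
\]
Comparing partial fractions gives
\[
c^\top(sI-\J_nR_0)^{-1}b=p/\chi,\qquad1-k^\top(sI-\J_nR_0)^{-1}b=q/\chi .
\]
The rank-one update formulas now give $\det(sI-A)=q$ and $c^\top(sI-A)^{-1}b=p/q$. By \eqref{eq:res}, $\|k\|\le\|b\|$, $\|c\|\le\eta\|b\|$ and $\|b\|^2<0.38$. Finally, $\J_n^\top A=R_0+\J_n^\top bk^\top$, so $R\ge(0.88-0.38)I$ and $\|A\|\le1.11+0.38$.
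\end{proof}

\subsection{The lower bound}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $0<\eps\le1/10$ and $0<\gamma\le(\eps/15n)^2$. There are two stable, physically realizable systems with $m=2$, $\ell=1$ and $D=[\,I_2\ \ 0\,]$ that have the following properties. The first is minimal, has $n$ modes and has transfer function $\Xi$. The second has one mode, characteristic polynomial $q_\gamma$ and transfer function $\Xi_0$. Moreover:
\begin{enumerate}
\item[(i)] $\|\Xi-D\|_\infty\le1+\eps$ and $\|\Xi-D\|_2\le(1+\eps)\sqrt\gamma$.
\item[(ii)] $\|\Xi-\Xi_0\|_\infty\le3\eps$ and $\|\Xi-\Xi_0\|_2\le3\sqrt\eps\sqrt\gamma$.
\item[(iii)] If $r\ge1$ satisfies
\begin{equation}\label{eq:cond}
\gamma^{\,n-r}\le(\eps/15n)^{2n},
\end{equation}
then every symplectic projection of the first system with $r$ modes satisfies
\[
\|\Xi-\Xi_r\|_\infty\ge1-3\eps,\qquad\|\Xi-\Xi_r\|_2\ge(1-3\sqrt\eps)\sqrt\gamma .
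\]
\end{enumerate}
Condition \eqref{eq:cond} holds for all $r\le n/2$ when $\gamma=(\eps/15n)^4$, and for all $r<n$ when $\gamma=(\eps/15n)^{2n}$.
\end{theorem}
\begin{proof}
Put $\delta=n\gamma/\eps$, so that $\gamma\le\delta\le1/(7n)$. Let $g_0=\varphi_\gamma$ and $g=\varphi_\gamma\varphi_\delta^{n-1}$. The first system is \eqref{eq:template} with the data of Lemma \ref{lem:realize}. It is stable. The $(2,3)$ entry of $\Xi$ is $g$, which has degree $2n$, so the system is minimal. Choose $t$ so small that the two other entries of \eqref{eq:tf} form a row with $\mathcal H_\infty$ norm at most $\eps/2$ and $\mathcal H_2$ norm at most $\eps\sqrt\gamma/2$.

The second system is \eqref{eq:template} with one mode, $R_0=I_2$, $b=c=-k=\sqrt{2\gamma}\,e_1$ and $t=\sqrt\eps$. For this system,
\begin{equation}\label{eq:onemode}
A_0=\begin{bmatrix}-2\gamma&1\\-1&0\end{bmatrix},\qquad
\Xi_0-D=\begin{bmatrix}0&0&0&0\\2\eps\gamma/q_\gamma&0&g_0&2\eps\gamma/q_\gamma\end{bmatrix}.
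\end{equation}
A direct calculation gives $\|2\gamma/q_\gamma\|_\infty=(1-\gamma^2)^{-1/2}$ and $\|2\gamma/q_\gamma\|_2=\sqrt\gamma$.

\emph{Proof of (i) and (ii).} For $\omega>0$, let $v=(\omega-\omega^{-1})/(2\gamma)$, which runs once over $\R$. Then
\[
g_0(\imath\omega)=\frac1{1+\imath v},\qquad\varphi_\delta(\imath\omega)=\frac1{1+\imath\eps v/n}.
\]
The derivative $d\omega/dv$ equals $\gamma$ plus an odd function of $v$. Therefore
\begin{equation}\label{eq:change}
\int_0^\infty F(|v|)\,d\omega=\gamma\int_\R F(|v|)\,dv\qquad\text{for measurable }F\ge0 .
\end{equation}
In particular $\|g_0\|_\infty=1$ and $\|g_0\|_2^2=\gamma$. Since $|g|\le|g_0|$ on the imaginary axis, (i) follows. Next, $|1-\varphi_\delta^{n-1}|\le\min\{2,\eps|v|\}$ there, so $|g-g_0|\le\min\{\eps,2/|v|\}$. By \eqref{eq:change},
\begin{equation}\label{eq:gg0}
\|g-g_0\|_\infty\le\eps,\qquad\|g-g_0\|_2^2\le8\eps\gamma/\pi .
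\end{equation}
Adding the contributions of the remaining entries gives
\[
\|\Xi-\Xi_0\|_\infty\le\Big(\tfrac32+\sqrt{2/(1-\gamma^2)}\Big)\eps,\qquad
\|\Xi-\Xi_0\|_2\le\Big(\sqrt{8\eps/\pi}+(\tfrac12+\sqrt2)\eps\Big)\sqrt\gamma ,
\]
and these bounds imply (ii).

\emph{Proof of (iii).} Let $g_r$ be the $(2,3)$ entry of $\Xi_r$. It is a real rational function of degree at most $2r$. We have $\|C^\top e_2\|\,\|Be_3\|=\|c\|\,\|b\|$, whatever the value of $t$. Lemmas \ref{lem:real} and \ref{lem:realize} therefore give $|g_r(s)|\le0.76\,\eta<\eta$ for all real $s$. Condition \eqref{eq:cond} forces $r<n$, and
\[
\frac\eta\eps\le\Big(\frac{7n^2\gamma}\eps\Big)^n\le\Big(\frac{7\eps}{225}\Big)^n\gamma^r\le\Big(\frac{\eps\gamma}{32}\Big)^r .
\]
By Lemma \ref{lem:growth} with $\tau=\eps$, we have $|g_r(\imath\omega)|\le\eps$ for all $\omega\in[\frac12,\frac32]$ outside a set $E$ of measure at most $\eps\gamma$.

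The band $|v|\le\eps$ lies in $[\frac12,\frac32]$ and has measure $2\eps\gamma$, so it contains a frequency outside $E$. At this frequency $|g_0|\ge1-\eps^2/2$. Hence $|g-g_r|\ge1-\eps^2/2-2\eps>1-3\eps$, which proves the first bound.

The band $|v|\le1/\eps$ also lies in $[\frac12,\frac32]$, and has measure $2\gamma/\eps$. Let $S$ be this band with $E$ removed. Using \eqref{eq:change} and $|g_0|\le1$, we find
\[
\frac1\pi\int_S|g_0(\imath\omega)|^2d\omega\ge\gamma-\frac{2\eps\gamma}\pi-\frac{\eps\gamma}\pi\ge(1-\eps)^2\gamma,\qquad
\frac1\pi\int_S|g_r(\imath\omega)|^2d\omega\le\frac{2\eps\gamma}\pi .
\]
The triangle inequality on $S$ and \eqref{eq:gg0} yield
\[
\|g-g_r\|_2\ge\big(1-\eps-\sqrt{2\eps/\pi}-\sqrt{8\eps/\pi}\big)\sqrt\gamma>(1-3\sqrt\eps)\sqrt\gamma .\qedhere
\]
\end{proof}

Already for $n=2$ and $r=1$, the ratio of the best projection error to the best physically realizable error is thus unbounded in both norms. In particular, an $\mathcal H_2$-optimal physically realizable model need not have the projected form used in \cite{WXZP,BZ}. Since $\Xi_0$ has McMillan degree two, all Hankel singular values of $\Xi$ after the second are at most $3\eps$. No choice of symplectic coordinates can therefore extend an error bound of balanced truncation type, such as that of \cite{Nurd14}, to all stable systems, even with a constant depending on $n$.

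\begin{remark}\label{rem:scope}
The failure is not confined to a nongeneric set. The proof uses the lower bound on $R$, the product $\|C^\top e_2\|\,\|Be_3\|$ and norms of stable transfer functions. These vary continuously with the system matrices, and the final estimates have slack that is uniform in $V$. Hence (i)--(iii) persist on a neighborhood of the constructed system among the physically realizable systems with the same $D$. Appending uncoupled fields gives examples for every pair $1\le\ell<m$. On the other hand, $\|C^\top e_2\|\,\|Be_3\|$ is exponentially small in $n$. The unit response at resonance comes from amplification inside the system.
\end{remark}

\begin{remark}
Statement (iii) also holds for singular perturbation approximation in arbitrary symplectic coordinates, meaning the model $D+C(s\Pi-A)^{-1}B$ with $\Pi=VW^\top$. Its degree is at most $2r$, and $\J_n^\top\Pi=\J_n^\top V\J_rV^\top\J_n^\top$ is skew-symmetric. Thus $z=(s\Pi-A)^{-1}Bu$ again satisfies $-z^\top Rz=z^\top\J_n^\top Bu$ for real $s$, and the rest of the proof is unchanged.
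\end{remark}

\section{An Error Bound for Interpolation at Mirrored Poles}\label{sec:upper}

The one-mode model \eqref{eq:onemode} is only weakly coupled to the output field. We now show that an accurate low-order model whose coupling is not too weak does guarantee an accurate interpolatory projection. In this section $\ell\le m$ are arbitrary.

\subsection{The reference model}

Let $(A_0,B_0,C_0,D)$ be a stable, observable, physically realizable system with $r$ modes and transfer function $\Xi_0$. Let $Q>0$ solve $A_0^\top Q+QA_0+C_0^\top C_0=0$, and put
\[
\bar A=Q^{1/2}A_0Q^{-1/2},\quad\bar B=Q^{1/2}B_0,\quad\bar C=C_0Q^{-1/2},\quad\Theta_0=Q^{1/2}\J_rQ^{1/2}.
\]
Then $\bar A+\bar A^\top+\bar C^\top\bar C=0$, and the barred matrices satisfy \eqref{eq:pr} with $\Theta_0$ in place of $\J_n$. With $\bar\Phi(s)=(sI-\bar A)^{-1}$, define
\[
\theta=\|\Theta_0^{-1}\|^{-1},\qquad M=\|\Xi_0\|_\infty,\qquad\alpha=\|\bar C\|_F^2\,\|\bar\Phi\|_\infty .
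\]
The number $\theta$ is the smallest symplectic eigenvalue of $Q$. We have $M\ge\|D\|\ge1$. We also have $\alpha\ge2$, because $\|\bar C\|_F^2=-2\,{\rm trace}(\bar A)$ and $\|\bar\Phi\|_\infty\ge1/|\Re\lambda|$ for each eigenvalue $\lambda$ of $\bar A$.

For a stable real rational $2\ell\times2m$ function $G(s)=G(\infty)+\int_0^\infty e^{-s\tau}h(\tau)\,d\tau$, let
\[
Z(G)=\bar C^\top G(\infty)+\int_0^\infty e^{\bar A^\top\tau}\bar C^\top h(\tau)\,d\tau .
\]

\begin{lemma}\label{lem:Z}
For every $z\in\R^{2r}$,
\[
\int_0^\infty\|Z(G)^\top e^{\bar At}z\|^2dt\le\|G\|_\infty^2\|z\|^2,\qquad\text{and}\quad\|Z(G)\|_F\le\|G\|_\infty\|\bar C\|_F .
\]
\end{lemma}
\begin{proof}
The function $f(t)=\bar Ce^{\bar At}z$ has norm $\|z\|$ in $L^2(0,\infty)$, and
\[
Z(G)^\top e^{\bar At}z=G(\infty)^\top f(t)+\int_0^\infty h(\tau)^\top f(t+\tau)\,d\tau .
\]
The right side is the adjoint of the input-output operator of $G$ applied to $f$, which proves the first bound. Thus $N=\int_0^\infty e^{\bar A^\top t}Z(G)Z(G)^\top e^{\bar At}dt\le\|G\|_\infty^2I$. Taking the trace of $Z(G)Z(G)^\top=-\bar A^\top N-N\bar A$ gives $\|Z(G)\|_F^2={\rm trace}(N\bar C^\top\bar C)$, and the second bound follows.
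\end{proof}

\subsection{Stability and error bound}

Assume that $\bar A$ is diagonalizable. Let $z_1,\ldots,z_{2r}$ be a basis of eigenvectors, closed under conjugation, with eigenvalues $\lambda_j$. We choose the interpolation points and left tangent directions
\begin{equation}\label{eq:data}
\sigma_j=-\lambda_j^*,\qquad\mu_j=\bar Cz_j\ne0 .
\end{equation}
The left interpolatory projection of \cite{TN} is the projection \eqref{eq:proj} in which the columns of $W$ span the same space as the vectors $(\mu_j^\dagger C(\sigma_jI-A)^{-1})^\dagger$. It is well defined if this space has dimension $2r$ and $\J_n$ is nondegenerate on it.

\begin{theorem}\label{thm:upper}
Let the reference model be stable, observable and physically realizable, with $A_0$ diagonalizable. Let $(A,B,C,D)$ be a stable, physically realizable system with the same $D$ and any number of modes, and let $d=\|\Xi-\Xi_0\|_\infty$. If $16\alpha Md\le\theta$, then the left interpolatory projection with the data \eqref{eq:data} is well defined and stable, and
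\[
\|\Xi-\Xi_r\|_\infty\le51\,\alpha M^2\,\frac d\theta .
\]
\end{theorem}
\begin{proof}
Let $X=\int_0^\infty e^{\bar A^\top\tau}\bar C^\top Ce^{A\tau}d\tau$, so that
\begin{equation}\label{eq:sylv}
\bar A^\top X+XA+\bar C^\top C=0 .
\end{equation}
Multiplication by $z_j^\dagger$ gives $z_j^\dagger X=\mu_j^\dagger C(\sigma_jI-A)^{-1}$. The columns of $X^\top$ therefore span the interpolation space, and the projection is well defined if $\Theta=X\J_nX^\top$ is invertible.

Put $Z=Z(\Xi)=XB+\bar C^\top D$. Equations \eqref{eq:pr} and \eqref{eq:sylv} give $\bar A^\top\Theta+\Theta\bar A=Z\J_mZ^\top-\bar C^\top\J_\ell\bar C$, that is,
\begin{equation}\label{eq:pick}
\Theta=\int_0^\infty e^{\bar A^\top t}\big(\bar C^\top\J_\ell\bar C-Z\J_mZ^\top\big)e^{\bar At}dt .
\end{equation}
The same calculation applies to the barred reference model, for which $X=I$. It shows that $\Theta_0$ is given by \eqref{eq:pick} with $Z$ replaced by $Z_0=Z(\Xi_0)=\bar B+\bar C^\top D$. By Lemma \ref{lem:Z}, $\theta\le\|\Theta_0\|\le1+M^2\le2M^2$, so the hypothesis implies $d\le M$.

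Let $\Delta_B=Z-Z_0=XB-\bar B$, which equals $Z(\Xi-\Xi_0)$. We have $Z\J_mZ^\top-Z_0\J_mZ_0^\top=\Delta_B\J_mZ^\top+Z_0\J_m\Delta_B^\top$. Lemma \ref{lem:Z} and the Cauchy--Schwarz inequality give
\[
\|\Theta-\Theta_0\|\le d(2M+d)\le3Md\le\theta/2 .
\]
Thus $\Theta$ is invertible and $\|\Theta^{-1}\|\le2/\theta$.

Up to a change of reduced coordinates, the projection is obtained from $W=X^\top$ and $V=\J_nX^\top\Theta^{-1}$. Write $C_r=\bar C+\Delta_C$. From \eqref{eq:sylv} and \eqref{eq:pr},
\[
A_r=-\bar A^\top-\bar C^\top C_r=\bar A-\bar C^\top\Delta_C,\qquad B_r=\bar B+\Delta_B,\qquad C_r\Theta=-D\J_mB_r^\top .
\]
Subtracting $\bar C\Theta_0=-D\J_m\bar B^\top$ gives $\Delta_C\Theta=-D\J_m\Delta_B^\top-\bar C(\Theta-\Theta_0)$. Since $B_r=Z(\Xi-D)$ and $\|\Xi-D\|_\infty\le3M$, Lemma \ref{lem:Z} yields
\begin{equation}\label{eq:deltas}
\|\Delta_B\|\le d\|\bar C\|_F,\qquad\|B_r\|\le3M\|\bar C\|_F,\qquad\|\Delta_C\|\le\frac{8Md}\theta\|\bar C\|_F .
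\end{equation}
Hence $\|\Delta_C\bar\Phi\bar C^\top\|_\infty\le8\alpha Md/\theta\le1/2$. It follows that
\[
\det(sI-A_r)=\det(sI-\bar A)\det(I+\Delta_C\bar\Phi(s)\bar C^\top)
\]
has no zero in the closed right half-plane, so $A_r$ is Hurwitz.

Finally, the resolvent identity gives
\[
\Xi_r-\Xi_0=\bar C\bar\Phi\Delta_B+(I-\bar C\bar\Phi\bar C^\top)(I+\Delta_C\bar\Phi\bar C^\top)^{-1}\Delta_C\bar\Phi B_r .
\]
The factor $I-\bar C\bar\Phi\bar C^\top$ is unitary on the imaginary axis, because $\bar A+\bar A^\top=-\bar C^\top\bar C$. By \eqref{eq:deltas}, $\|\Xi_r-\Xi_0\|_\infty\le\alpha d+48\alpha M^2d/\theta$. The result follows from $(1+\alpha)d\le\frac32\alpha d\le3\alpha M^2d/\theta$.
\end{proof}

Applying both theorems to the same reference model shows that $d/\theta$ is the relevant ratio.

\begin{corollary}\label{cor:threshold}
Let $\Xi_0$ be the one-mode model of Theorem \ref{thm:main} with $\gamma=(\eps/15n)^{2n}$. Then $\theta=\eps/2$. Consider stable, physically realizable systems with the same $D$, and let $d$ denote their $\mathcal H_\infty$ distance from $\Xi_0$.
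\begin{enumerate}
\item[(i)] Every such system with $d\le\theta/160$ has a stable one-mode left interpolatory projection with $\mathcal H_\infty$ error at most $1020\,d/\theta$.
\item[(ii)] There is such a system with $n$ modes and $d\le6\theta$ for which every symplectic projection with fewer than $n$ modes has $\mathcal H_\infty$ error at least $1-6\theta$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $C_0^\top C_0=2\eps\gamma e_1e_1^\top$ and $A_0+A_0^\top=-4\gamma e_1e_1^\top$. Hence $Q=(\eps/2)I$, $\theta=\eps/2$, $\bar A=A_0$ and $\|\bar C\|_F^2=4\gamma$. The eigenvalues of $A_0$ are distinct. Each entry of
\[
\bar\Phi(s)=\frac1{q_\gamma(s)}\begin{bmatrix}s&1\\-1&s+2\gamma\end{bmatrix}
\]
is at most $1.01/(2\gamma)$ in modulus on the imaginary axis, so $\alpha\le5$. By \eqref{eq:onemode}, $M\le\sqrt2+1.5\eps\le2$. Now (i) follows from Theorem \ref{thm:upper} and (ii) from Theorem \ref{thm:main}.
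\end{proof}

\section{Illustrative Example (Optomechanical System)}\label{sec:example}

A gap between projections and physically realizable models is already present in the back-action evading system of Woolley and Clerk \cite{WC13}, which is used as a benchmark in \cite[Section 3.4]{TN}. With $x=(q_1,p_1,q_2,p_2,q_3,p_3)^\top$ and positive parameters $\kappa,\gamma_m,\Gamma,\Omega$, its matrices are
\[
A=\begin{bmatrix}
-\frac\kappa2&0&0&0&0&0\\
0&-\frac\kappa2&-\Gamma&0&0&0\\
0&0&-\frac{\gamma_m}2&0&0&\Omega\\
-\Gamma&0&0&-\frac{\gamma_m}2&-\Omega&0\\
0&0&0&\Omega&-\frac{\gamma_m}2&0\\
0&0&-\Omega&0&0&-\frac{\gamma_m}2
\end{bmatrix},\qquad
\begin{aligned}
B&={\rm diag}(\sqrt\kappa I_2,\sqrt{\gamma_m}I_4),\\
C&=[\,\sqrt\kappa I_2\ \ 0\,],\\
D&=[\,-I_2\ \ 0\,].
\end{aligned}
\]
For $\kappa=2\times10^5$, $\gamma_m=100$, $\Gamma=7.0711\times10^4$ and $\Omega=10^4$, the $\mathcal H_\infty$ errors reported in \cite{TN} with two modes are $2.00$ for interpolation and $4.45$ for singular perturbation.

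\begin{proposition}\label{prop:bae}
For all positive values of the parameters, the following statements hold.
\begin{enumerate}
\item[(i)] For every $t>0$ there is a stable, physically realizable two-mode system with the same $D$ whose $\mathcal H_\infty$ error is at most
\[
t^2\,\frac{2\Gamma}{\gamma_m\sqrt\kappa}\sqrt{\gamma_m+4\Gamma^2/\kappa}.
\]
For the numerical values above, this is less than $1001\,t^2$.
\item[(ii)] The infimum of $\|\Xi-\Xi_r\|_\infty$ over all symplectic projections with at most two modes is positive.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $S\in\R^{4\times6}$ select the coordinates $(q_1,p_1,q_2,p_3)$. These obey closed equations, so $SA=A_oS$ and $C=C_oS$ for some $A_o$ and $C_o$. With $B_o=SB$, the system $(A_o,B_o,C_o,D)$ realizes $\Xi$. It is controllable because $B_o$ has full row rank, and observable because $\Gamma\Omega\ne0$.

\emph{Proof of (i).} Take $C_t=[\,\sqrt\kappa I_2\ \ 0\,]$ and
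\[
A_t=\begin{bmatrix}
-\frac\kappa2&0&0&0\\
0&-\frac\kappa2&-t\Gamma&0\\
0&0&-\frac{\gamma_m}2&\Omega\\
-t\Gamma&0&-\Omega&-\frac{\gamma_m}2
\end{bmatrix},\quad
B_t=\begin{bmatrix}
\sqrt\kappa&0&0&0&0&0\\
0&\sqrt\kappa&0&0&0&0\\
0&0&\sqrt{\gamma_m}/t&0&0&0\\
0&0&0&t\sqrt{\gamma_m}&0&\sqrt{\gamma_m}/t
\end{bmatrix}.
\]
Then $B_t\J_3B_t^\top={\rm diag}(\kappa\J,\gamma_m\J)=-A_t\J_2-\J_2A_t^\top$ and $\J_2C_t^\top=-B_t\J_3D^\top$, so \eqref{eq:pr} holds. Ordering the coordinates as $1,3,4,2$ makes $A_t$ block triangular, with eigenvalues $-\kappa/2$ and $-\gamma_m/2\pm\imath\Omega$.

After the last two coordinates are multiplied by $t$, the equations coincide with those of $(A_o,B_o,C_o,D)$, except for the extra term $t^2(\sqrt{\gamma_m}\,dw_4-\Gamma q_1\,dt)$ in the last one. The only nonzero row of the error is therefore
\[
\pm\frac{t^2\sqrt\kappa\,\Gamma\,\Omega}{(s+\kappa/2)\big((s+\gamma_m/2)^2+\Omega^2\big)}
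\begin{bmatrix}-\dfrac{\Gamma\sqrt\kappa}{s+\kappa/2}&0&0&\sqrt{\gamma_m}&0&0\end{bmatrix}.
\]
The bound follows from $|(\imath\omega+\gamma_m/2)^2+\Omega^2|\ge\gamma_m\Omega$.

\emph{Proof of (ii).} Suppose that the error tends to zero along a sequence of projections. The McMillan degree cannot increase in the limit. Hence, eventually, $r=2$, the reduced realization is minimal, and $A_r$ has no imaginary eigenvalue. Moreover, there are invertible complex matrices $T$ with
\begin{equation}\label{eq:conv}
(TA_rT^{-1},\,TB_r,\,C_rT^{-1})\to(A_o,B_o,C_o).
\end{equation}
To see this, we use the Loewner construction \cite{MA07}. Stack $C_r(\xi I-A_r)^{-1}$ at four fixed imaginary points $\xi$ to form $O_r$. Place $(\zeta I-A_r)^{-1}B_r$ at four other such points side by side to form $K_r$. The entries of $O_rK_r$, $O_rA_rK_r$, $O_rB_r$ and $C_rK_r$ are fixed linear combinations of samples of $\Xi_r-D$. These products thus converge to the corresponding ones for $(A_o,B_o,C_o)$, whose factors $O_o$ and $K_o$ have rank four. Then $T=O_o^+O_r$, where $^+$ is the pseudoinverse, satisfies $TK_rK_o^+\to I$ and gives \eqref{eq:conv}.

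Put $\widetilde S=TW^\top$ and $\Pi=VW^\top$. Since $\widetilde SB\to SB$ and $B$ is invertible, $\widetilde S\to S$. By \eqref{eq:conv}, $\widetilde SA\Pi=TA_rT^{-1}\widetilde S\to A_oS=SA$ and $C\Pi=C_rT^{-1}\widetilde S\to C$. Consequently
\begin{equation}\label{eq:resid}
\widetilde SA(I-\Pi)\to0,\qquad C(I-\Pi)\to0 .
\end{equation}
Let the columns of $U\in\R^{6\times2}$ be an orthonormal basis of $\ker W^\top=\ker\widetilde S$. This plane is the symplectic complement of the range of $V$. Thus $U^\top\J_3U=\nu\J$ with $\nu\ne0$, and $I-\Pi=\nu^{-1}U\J^\top U^\top\J_3$. The rows of $\J^\top U^\top\J_3$ are orthonormal, so \eqref{eq:resid} says that $\widetilde SAU=o(|\nu|)$ and $CU=o(|\nu|)$.

Because $\widetilde S$ tends to a matrix of full row rank, the first estimate gives $AU=U(U^\top AU)+o(|\nu|)$. By induction, $C_oA_o^jSU=CA^jU=o(|\nu|)$ for $j=0,1,2,3$. Observability yields $SU=o(|\nu|)$. The columns of $U$ are therefore within $o(|\nu|)$ of $\ker S$. This kernel is the $(p_2,q_3)$ plane, on which the symplectic form vanishes. Hence $\nu\J=U^\top\J_3U=o(|\nu|)$, a contradiction.
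\end{proof}

For instance, $t=10^{-3}$ gives an error below $1.1\times10^{-3}$ with the same number of modes and fields as in \cite{TN}. The model replaces the two mechanical oscillators by a single one that is weakly coupled to the cavity and driven by amplified noise. As in Theorem \ref{thm:main}, the accurate model has a mode that is barely visible at the output.

\section{Conclusion}\label{sec:conclusion}

We have shown that, for active systems with fewer output than input fields, symplectic projection can fail at every reduced order although a stable, physically realizable one-mode model is arbitrarily accurate. This holds in both the $\mathcal H_\infty$ and $\mathcal H_2$ norms and does not depend on how the subspace is selected. Near a stable, observable, diagonalizable and physically realizable reference model, interpolation at its mirrored poles is stable and accurate when the distance is small compared with $\theta$. For our one-mode models, this requirement is of the right order. A method with a guarantee for all stable systems must therefore use models outside the class \eqref{eq:proj}. The counterexamples require the resonance to narrow as $n$ grows, and we have not determined how many modes projection may need near a fixed one-mode model.

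\end{document}
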